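# Approximate Phylogenies of Fingerprint Vectors with Missing Values: Hardness Even for Perfect Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider *parsimony with missing values* (PMV for short): given $n$ vectors of length $l$ over $\{0,1,N\}$, resolve the symbols $N$ and connect the vectors by a tree with as few mutations as possible. The number of missing values is unrestricted.

We prove that PMV resists approximation even when the data admit a *perfect phylogeny*, a tree on which every position mutates only once. For every $K$ and $\varepsilon>0$, it is NP-hard to distinguish such data from data for which, on every tree, all but an $\varepsilon$ fraction of the positions mutate more than $K$ times. On perfect data, no constant ratio is therefore achievable in polynomial time unless P = NP. The ratio $(\log n)^{1/3-\varepsilon}$ is not achievable unless NP has quasi-polynomial algorithms. For general data we show that the ratio $n^{1-\varepsilon}$ is NP-hard, which is optimal in the exponent.

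*Keywords:* Hardness of approximation, perfect phylogeny, maximum parsimony, missing values, supertrees

## 1 Introduction

This paper concerns the construction of a phylogenetic tree with few mutations from binary vectors in which some entries are unknown. We call the problem *parsimony with missing values* (PMV for short). Figueroa, Goldstein, Jiang, Kurowski, Lingas & Persson (2005) proposed it for fingerprint vectors as part of the last open problem of their paper on clustering. It is also the optimization problem behind *matrix representation with parsimony* (Ragan 1992), a standard way of merging small phylogenies into a supertree. There, each position records an edge of a source tree, and its value is missing for the species outside that tree.

Without missing values, the problem is a Steiner tree problem and has a constant approximation ratio (Alon, Chor, Pardi & Rapoport 2010). Moreover, if $l+q$ mutations suffice, then a tree with $l+O(q^2)$ mutations can be found efficiently (Awasthi, Blum, Morgenstern & Sheffet 2012). Böcker, Bui, Nicolas & Truss (2011) contrast the constant ratio with the inapproximability of the rival minimum-flip supertree method.

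With missing values, deciding whether a perfect phylogeny exists is NP-complete (Steel 1992), but polynomial if the vector at the root is given (Pe'er, Pupko, Shamir & Sharan 2004). Steel's reduction starts from betweenness, for which satisfiable instances are hard to approximate within a fixed constant (Chor & Sudan 1998). The closest work to ours is that of Chatziafratis & Makarychev (2023). By a reduction from Unique Games, they show that phylogenetic constraint satisfaction problems are approximation resistant. Their instances are only *nearly* satisfiable. This is essential in their generality, since satisfiable rooted triples can be solved exactly.

These results leave open whether error-free data allow one to find a reasonably good tree. We show that they do not.

* For all $K$ and $\varepsilon>0$, given data with a perfect phylogeny, it is NP-hard to find a tree on which an $\varepsilon$ fraction of the positions mutate at most $K$ times. This holds with a bounded number of known entries per position, the bound depending on $K$ and $\varepsilon$ (Theorem 1). In particular, given *compatible* unrooted source trees of bounded size, it is NP-hard to find a supertree displaying an $\varepsilon$ fraction of them.
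* On data with a perfect phylogeny, PMV has no polynomial-time approximation with constant ratio unless P = NP. It has none with ratio $(\log n)^{1/3-\varepsilon}$ unless NP has quasi-polynomial algorithms (Theorem 2).
* On general data, the ratio $n^{1-\varepsilon}$ is NP-hard, even if $l+l^{\varepsilon}$ mutations suffice (Theorem 3). The ratio $n/2$ is trivial.

The first of these is our main result. To the best of our knowledge, no unbounded hardness factor was previously known for perfect data. All three results use vectors with many missing values. For perfect data this is unavoidable: if some vector has only $p$ missing values, one can try its $2^p$ resolved vectors as the root and apply the algorithm of Pe'er et al. (2004).

Section 2 defines the problem and replaces trees by linear orders. Section 3 proves the results on perfect data, and Section 4 treats general data. Section 5 gives simple upper bounds, and Section 6 lists open problems.

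## 2 Definitions

Let $F$ be a list of $n$ vectors in $\{0,1,N\}^l$. The entries 0 and 1 are *known*. A *resolved vector* of $f\in F$ is a $0$–$1$ vector agreeing with all known entries of $f$. Two vectors are *compatible* if they have a common resolved vector. Any set of pairwise compatible vectors has a common resolved vector.

A position is *active* if both 0 and 1 occur in it. Other positions need no mutations, so we delete them and assume that all $l$ positions are active.

**Definition 1** A *phylogeny* of $F$ is a tree whose nodes are labelled by $0$–$1$ vectors, together with an assignment of each $f\in F$ to a node labelled by a resolved vector of $f$. A position *mutates* on an edge if the labels of the two endpoints differ there. The problem of *parsimony with missing values* (PMV) is to find a phylogeny with the smallest total number of mutations. This number is denoted by $\mathrm{opt}(F)$.

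Clearly $\mathrm{opt}(F)\ge l$. A phylogeny with exactly $l$ mutations is *perfect*, and so is an instance which has one.

Given a linear order of $F$, read the known entries of a position in that order. An *alternation* is a pair of consecutive known entries that differ.

**Lemma 1** *(a) Every linear order of $F$ yields a phylogeny, which is a path, where each position has as many mutations as it has alternations. (b) Every phylogeny yields a linear order where each position has at most twice as many alternations as it has mutations.*

**Proof:** For (a), replace each $N$ by the closest preceding known entry of its position, or by the first known entry if none precedes it. Then join consecutive vectors. For (b), list the vectors in the order in which a depth-first traversal first reaches their nodes. Each alternation forces a mutation on the corresponding part of the traversal, and each edge is traversed twice. □

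In a linear order, *side* $+1$ of a point means its right, and *side* $-1$ means its left.

## 3 The hardness of PMV for perfect instances

We reduce from hypergraph colouring. Let $H=(V,E)$ be a 4-uniform hypergraph without isolated vertices, where edge weights are represented by repeating edges. Let $\xi$ be the distribution of a random vertex of a random edge. We use the following result of Guruswami & Lee (2018, Theorem 1.1, for two colours and uniformity four). It refines results of Guruswami, Håstad & Sudan (2002) and Holmerin (2002).

**Fact 1** *For every $\delta>0$ there is $\gamma>0$ such that it is NP-hard to distinguish the following cases.*

* *Yes: some $\sigma:V\to\{\pm1\}$ leaves no edge monochromatic.*
* *No: every $S\subseteq V$ with $\xi(S)\ge\delta$ contains at least $\gamma|E|$ edges.*

We first turn $H$ into a system of tests on a linear order. Each test asks that two pairs of symbols lie on opposite sides of a fifth symbol, its pivot. We then nest $k$ tests inside a single position, so that their failures add up.

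The difficulty is that in the Yes case all $k$ tests must put their 1-entries on the *same* side, although that side depends on the unknown colouring. For this purpose each test has a *mask*, which can reverse its direction without moving its pivot.

### 3.1 Masked tests

Write each edge $\{v_1,v_2,v_3,v_4\}$ as a cyclic sequence
$$e=(e_i)_{i\in\mathbb Z_8}=(v_1,v_1,v_2,v_2,v_3,v_3,v_4,v_4).$$
Let $R$ be a finite set of *masks* with a probability distribution $\mu$. The alphabet $Z$ consists of the following symbols, for $e\in E$, $i\in\mathbb Z_8$, $v\in V$ and $r,\rho\in R$:

* the *pivots* $P(e,i,\rho)$,
* the *links* $L(e,i,r,\rho)$,
* the *ends* $S^+(v,r)$ and $S^-(v,r)$.

Each symbol $z$ has a vertex $x(z)$, which is $e_i$ for pivots and links and $v$ for ends.

Define a distribution $\pi$ on $Z$ as follows. Choose $(e,i)$ uniformly and $r,\rho$ independently from $\mu$. Then choose one of $P(e,i,\rho)$, $L(e,i,r,\rho)$, $S^+(e_i,r)$, $S^-(e_i,r)$ uniformly. Under $\pi$, the vertex $x(z)$ has distribution $\xi$.

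A *test* is a pair $(z,r)$ consisting of a pivot $z=P(e,i,\rho)$ and a mask $r$. Its two sets are
$$A(z,r)=\{S^+(e_i,r),\,L(e,i,r,\rho)\},\qquad B(z,r)=\{S^-(e_i,r),\,L(e,i-1,\rho,r)\}.$$
If $z$ is not a pivot, put $A(z,r)=B(z,r)=\emptyset$.**Lemma 2** *Let $\sigma$ be a colouring as in the Yes case, and let $g:R\to\{\pm1\}$ be arbitrary. There is a linear order of $Z$ in which, for every test $(z,r)$, the set $A(z,r)$ lies on side $\sigma(x(z))g(r)$ of $z$, and $B(z,r)$ lies on the other side.*

**Proof:** Fix $e$ and put $t_i=\sigma(e_i)\sigma(e_{i+1})$. Some $t_i$ equals $+1$ because the vertices are repeated. Some $t_i$ equals $-1$ because $e$ is not monochromatic. Orienting the 8-cycle according to these signs therefore gives an acyclic graph. Hence there are numbers $d_i=d_i(e)\in(-1,1)$ with $t_i(d_{i+1}-d_i)>0$ for all $i$.

Assign the heights
$$h(P(e,i,\rho))=d_i\,\sigma(e_i)g(\rho),\qquad h(S^\pm(v,r))=\pm\sigma(v)g(r).$$
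The ends are then on the required sides of all pivots.

The link $L(e,i,r,\rho)$ occurs in exactly two tests. It belongs to $A(z,r)$ for $z=P(e,i,\rho)$, and to $B(z',\rho)$ for $z'=P(e,i+1,r)$. Put $s=\sigma(e_i)g(r)$ and $s'=\sigma(e_{i+1})g(\rho)$. The link must be on side $s$ of $z$ and on side $-s'$ of $z'$.

If $s\ne s'$, give it height $s$. If $s=s'$, then $s\,h(z')=t_id_{i+1}$ and $s\,h(z)=s'h(z)=t_id_i$. So $z'$ is on side $s$ of $z$, and the midpoint of their heights will do. Finally, order the symbols by height, breaking ties arbitrarily. □

In the No case we have to allow more than a linear order. A *placement* assigns a point $y(z)$ of a linearly ordered set to each non-pivot $z$, and a point $y(z,r)$ to each test $(z,r)$. Points assigned to different symbols must be different. Thus a pivot may now move with the mask.

A test $(z,r)$ *fails* if some member of $A(z,r)$ and some member of $B(z,r)$ are on the same side of $y(z,r)$. Let $\mathrm{fail}(z,r)$ be the indicator of this event, taken to be 0 for non-pivots.

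**Lemma 3** *In the No case, let $q:V\times R\to[0,1]$ have mean at least $4\delta$ under $\xi\times\mu$. Then every placement satisfies*
$$\mathbb E_{(z,r)\sim\pi\times\mu}\big[q(x(z),r)\,\mathrm{fail}(z,r)\big]\ \ge\ \delta^3\gamma^2/64 .$$

**Proof:** For $s=\pm1$, let $V_r^s$ be the set of vertices $v$ such that $q(v,r)\ge\delta$ and $S^+(v,r)$ is placed on side $s$ of $S^-(v,r)$. The expectation over $r$ of $\xi(V_r^+\cup V_r^-)$ is at least $3\delta$. Thus, with probability at least $\delta$, this union has measure at least $2\delta$. In that event one of its two parts contains at least $\gamma|E|$ edges.

Put $u_s(e)=\Pr_r[e\subseteq V_r^s]$. We have shown that $\mathbb E_e[u_++u_-]\ge\delta\gamma$. Choose $e,r_0,r_1$ independently. The probability that $e\subseteq V_{r_0}^s\cap V_{r_1}^s$ for some $s$ is
$$\mathbb E_e[u_+^2+u_-^2]\ge\delta^2\gamma^2/2 .$$

Suppose that this happens. For $i\in\mathbb Z_8$, put $r_i=r_{i\bmod 2}$, $z_i=P(e,i,r_{i+1})$ and $\ell_i=L(e,i,r_i,r_{i+1})$. Then $\ell_i$ belongs to both $A(z_i,r_i)$ and $B(z_{i+1},r_{i+1})$.

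If the test $(z_i,r_i)$ does not fail, its two sets are on opposite sides of $y(z_i,r_i)$. The order of its two ends shows that $A(z_i,r_i)$ is on side $s$. If none of the eight tests failed and $s=+1$, we would have
$$y(z_0,r_0)<y(\ell_0)<y(z_1,r_1)<\dots<y(\ell_7)<y(z_0,r_0),$$
which is impossible. For $s=-1$ all the inequalities are reversed. So one of the eight tests fails, and its $q$-value is at least $\delta$.

Without conditioning, and for uniform $i$, the pair $(z_i,r_i)$ has the distribution $\pi\times\mu$ restricted to pivots. Pivots have probability $1/4$. The expectation is therefore at least $\frac14\cdot\frac18\cdot\delta\cdot\delta^2\gamma^2/2$. □

### 3.2 The reduction

Fix $0<\delta<1/6$, take $\gamma\le1$ from Fact 1, and put
$$\beta=\frac{\delta^4\gamma^2}{64},\qquad \eta=\frac{\beta}{28},\qquad M=\Big\lceil\frac{16}{\beta}\Big\rceil .$$
Let $k\ge4/\beta^2$ be an integer, and put
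$$m=\Big\lceil\frac{k\ln(2M)}{2\eta^2}\Big\rceil,\qquad \kappa=\eta\,(2M)^{-k}.$$
For $j=1,\dots,k$, let $R_j=[m]^{j-1}\times V^{k-j}$. Let $\mu_j$ be the product of uniform distributions on $[m]$ and copies of $\xi$. Let $Z_j$ and $\pi_j$ be the alphabet and the distribution built from $(R_j,\mu_j)$.

*Vectors.* There is one vector for each *word* in
$$X=Z_1^m\times\dots\times Z_k^m .$$
A word consists of $k$ blocks of $m$ symbols. In a *random word* all symbols are independent, and those in block $j$ have distribution $\pi_j$. We write $\tau_{\le j}$ for the first $j$ blocks of a word $\tau$. We write $\Pr_u$ for the distribution of a random word conditioned on beginning with the prefix $u$.

*Positions.* A position is described by a word $\tau$ and a tuple $\lambda\in[m]^k$, which selects one symbol in each block. Let $\theta_j$ be the $\lambda_j$-th symbol of block $j$ of $\tau$. Let $w_j$ be the whole prefix of $\tau$ preceding that symbol, and put
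$$r_j=(\lambda_1,\dots,\lambda_{j-1},\,x(\theta_{j+1}),\dots,x(\theta_k))\in R_j .$$
The entry of a word in position $(\tau,\lambda)$ is

* 1, if it begins with $w_ja$ for some $j$ and some $a\in A(\theta_j,r_j)$;
* 0, if it begins with $w_jb$ for some $j$ and some $b\in B(\theta_j,r_j)$;
* $N$ otherwise.

This is unambiguous, since the symbol $a$ or $b$ is the first one at which the word differs from $\tau$.

A random word $\tau$ and an independent uniform $\lambda$ can be generated by $O(k^2m)$ uniform choices from sets of size at most $8|E|m$. We create one position for each outcome of these choices, and delete the positions in which no $\theta_j$ is a pivot. This deletes a fraction $(3/4)^k\le1/2$ of them, and the remaining ones are active. Call the resulting instance $F_k$. For fixed $\delta$ we have $m=O(k)$, so its size and construction time are
$$2^{O(k^3\log(k|E|))}. \tag{1}$$

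**Lemma 4** *In the Yes case, $F_k$ has a perfect phylogeny which is a path.*

**Proof:** Consider a prefix $w$ whose next symbol belongs to block $j$. Write $w_{i,a}$ for the $a$-th symbol of its block $i$. Define $g_w:R_j\to\{\pm1\}$ by
$$g_w(a_1,\dots,a_{j-1},v_{j+1},\dots,v_k)=\prod_{i<j}\sigma(x(w_{i,a_i}))\prod_{i>j}\sigma(v_i).$$
Order $X$ lexicographically, comparing the symbols that follow $w$ by the order which Lemma 2 gives for $g_w$.

For a position $(\tau,\lambda)$, the sign
$$\sigma(x(\theta_j))\,g_{w_j}(r_j)=\prod_{i=1}^k\sigma(x(\theta_i))$$
does not depend on $j$. Hence all words with entry 1 are on one side of $\tau$, and all words with entry 0 are on the other side. Now apply Lemma 1(a). □

### 3.3 The No case

Fix an arbitrary linear order of $X$. Let $\tau$ be a random word, and let $\lambda$ be uniform and independent of $\tau$. The order need not be lexicographic, so failures in different blocks could be caused by the same alternation. To separate them, we construct nested intervals
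$$X=J_1\supseteq J_2\supseteq\dots\supseteq J_{k+1}\ni\tau$$
together with records $Y_1,\dots,Y_{k+1}$, where $Y_1$ is empty.

Given $\tau_{\le j}$ and $Y_j$, cut $J_j$ into at most $2M$ intervals, each of which either is a single word or contains $\tau$ with conditional probability at most $1/M$. For this it suffices to take the $M-1$ quantiles of the conditional distribution and the gaps that they leave. Let $J_{j+1}$ be the interval containing $\tau$, and append its number to $Y_j$ to obtain $Y_{j+1}$.

Thus $J_{j+1}$ is determined by $\tau_{\le j}$ and $Y_{j+1}$. Each $Y_j$ is a function of $\tau$ alone and takes at most $(2M)^k$ values.

The next lemma says that so short a record reveals little about the selected symbols. The idea of hiding the relevant coordinates among many irrelevant ones is due to Feige & Kilian (2000), and the information estimate is of the kind used by Raz (1998).

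**Lemma 5** *Let $Y$ be one of the records, and let $W$ be either $w_j$ or $\tau_{\le j}$. Let $\Theta$ be the tuple of selected symbols lying after $W$. Let $\Theta'$ have the same distribution as $\Theta$ and be independent of $(\tau,\lambda)$. Then the total variation distance between $(\lambda,W,Y,\Theta)$ and $(\lambda,W,Y,\Theta')$ is at most $\eta$.*

**Proof:** For a coordinate $(i,a)$, let $I_{i,a}$ be the mutual information between the symbol of $\tau$ at that coordinate and the pair formed by $Y$ and the preceding prefix. The symbols are independent, so the chain rule gives $\sum_{i,a}I_{i,a}=I(\tau;Y)\le k\ln(2M)$.

Fix $\lambda$. For each $\theta_i$ in $\Theta$, the prefix $w_i$ determines $W$ and the earlier members of $\Theta$. By the chain rule again, $I(\Theta;W,Y)\le\sum_iI_{i,\lambda_i}$. The average of this bound over $\lambda$ is at most $k\ln(2M)/m\le2\eta^2$. Since $\Theta$ is independent of $\lambda$, the claim follows from Pinsker's inequality. □

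We refer to the replacement of $\Theta$ by $\Theta'$ as *resampling*.

The set $J_j\setminus J_{j+1}$ consists of a left and a right interval, possibly empty. Call block $j$ *successful* if there are $a\in A(\theta_j,r_j)$ and $b\in B(\theta_j,r_j)$ such that one of these two intervals has probability at least $\kappa/2$ under both $\Pr_{w_ja}$ and $\Pr_{w_jb}$. That interval contains an alternation of position $(\tau,\lambda)$. The intervals obtained from different blocks are disjoint.

**Lemma 6** *In the No case, the probability that fewer than $\beta k/4$ blocks are successful is less than $6\delta$.*

**Proof:** Let $G$ be this event, and suppose that $\Pr[G]\ge6\delta$. Fix $j$ and define the *context*
$$C=(\lambda_j,\dots,\lambda_k,\,w_j,\,Y_j).$$
It determines $J_j$ and is independent of $\lambda_1,\dots,\lambda_{j-1}$. Lemma 5 with $W=w_j$ therefore gives the following.

> $(\ast)$ The distribution of $(C,\theta_j,r_j)$ is within $\eta$ of the *ideal* distribution, in which $(\theta_j,r_j)$ is drawn from $\pi_j\times\mu_j$ independently of $C$.

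*Step 1: conditioning on $G$.* Put
$$q_C(v,r)=\Pr[G\mid C,\ x(\theta_j)=v,\ r_j=r],\qquad q'_C(z,r)=\Pr[G\mid C,\ \theta_j=z,\ r_j=r],$$
with value 0 when the condition is impossible. Let $\Delta_j=q'_C(\theta_j,r_j)-q_C(x(\theta_j),r_j)$.

Knowing $(C,x(\theta_j),r_j)$ is the same as knowing
$$D_j=(\lambda,\ x(\theta_1),\dots,x(\theta_k),\ w_j,\ Y_j).$$
In the sequence $D_1,(D_1,\theta_1),D_2,(D_2,\theta_2),\dots$, each term determines the previous one. Hence $\Delta_1,\dots,\Delta_k$ are distinct increments of the martingale of conditional probabilities of $G$. By orthogonality, $\sum_j\mathbb E\Delta_j^2\le\mathrm{Var}(1_G)\le1/4$. The Cauchy–Schwarz inequality and the choice of $k$ give
$$\sum_j\mathbb E|\Delta_j|\le\sqrt k/2\le\beta k/4. \tag{2}$$

*Step 2: representatives.* Call $z\in Z_j$ *absent* in context $C$ if $\Pr_{w_jz}[J_j]<\kappa$. For a non-pivot $z$ that is not absent, let $y_C(z)$ be a median, taken in the support, of $\Pr_{w_jz}$ conditioned on $J_j$. For an absent non-pivot $z$, let $y_C(z)$ be any fixed word beginning with $w_jz$.

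When $\theta_j$ is a pivot, the four symbols in $A(\theta_j,r_j)\cup B(\theta_j,r_j)$ are the *test symbols*, and their words $y_C(\cdot)$ are the *representatives*. Let $\Phi$ be the event that a representative from $A$ and one from $B$ lie on the same side of $\tau$. We claim that
$$\Pr[G\cap\Phi]\ge\beta-\eta-\mathbb E|\Delta_j|. \tag{3}$$

For each $C$, extend $y_C$ to a random placement. For each test $(z,r)$, draw $y_C(z,r)$ from the distribution of $\tau$ given $C$, $\theta_j=z$, $r_j=r$ and $G$. If this condition is impossible, use any word beginning with $w_jz$. Let $\varphi_C(z,r)$ be the expectation of $\mathrm{fail}(z,r)$. By construction,
$$\Pr[G\cap\Phi]=\mathbb E\big[q'_C(\theta_j,r_j)\varphi_C(\theta_j,r_j)\big]\ge\mathbb E\big[q_C(x(\theta_j),r_j)\varphi_C(\theta_j,r_j)\big]-\mathbb E|\Delta_j| .$$

By $(\ast)$, the ideal expectation of $q_C(x(\theta_j),r_j)$ is at least $\Pr[G]-\eta\ge5\delta$. So, with probability at least $\delta$ over $C$, the function $q_C$ has mean at least $4\delta$. For such $C$, Lemma 3 applies to every outcome of the random placement. The ideal expectation of $q_C\varphi_C$ is therefore at least $\delta\cdot\delta^3\gamma^2/64=\beta$. Another application of $(\ast)$ proves (3).

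*Step 3: test symbols are rarely absent.* Condition on $\lambda$ and $w_j\theta_j$. Every value of $Y_j$ which makes $\theta_j$ absent has conditional probability less than $\kappa$, because $\tau\in J_j$. Hence $\theta_j$ is absent with probability at most $(2M)^k\kappa=\eta$. By $(\ast)$, the expected $\pi_j$-measure of the absent symbols is at most $2\eta$.

In the ideal distribution, given that $\theta_j$ is a pivot, each test symbol has the distribution $\pi_j$ restricted to its own type. Each of the four types has measure $1/4$, and no type occurs more than twice among the test symbols. Thus the ideal probability that $\theta_j$ is a pivot with an absent test symbol is at most $4\eta$. By $(\ast)$, the true probability is at most $5\eta$.

*Step 4: representatives rarely lie in $J_{j+1}$.* The representatives are determined by $\lambda$, $\tau_{\le j}$, $Y_j$ and $\theta_{j+1},\dots,\theta_k$. Resample these last symbols, using Lemma 5 with $W=\tau_{\le j}$ and $Y=Y_{j+1}$.

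Now condition on $\lambda$, $\tau_{\le j}$, $Y_j$ and the resampled symbols. The representatives are fixed, and $J_{j+1}$ has exactly the distribution that was used to cut $J_j$. Each representative lies in at most one piece. If that piece is a single word, it is never chosen, since the representative differs from $\tau$ in block $j$. Otherwise it is chosen with probability at most $1/M$. So the true probability that some representative lies in $J_{j+1}$ is at most $4/M+\eta$.

*Step 5: counting.* Suppose that $\Phi$ holds and that neither of the events in Steps 3 and 4 occurs. Then a representative from $A$ and one from $B$ lie in the same interval of $J_j\setminus J_{j+1}$. This interval is an initial or final segment of $J_j$ and contains both medians. It therefore has probability at least $\kappa/2$ under both distributions, and block $j$ is successful. Hence
$$\Pr[G\text{ and block }j\text{ is successful}]\ge\beta-7\eta-\frac4M-\mathbb E|\Delta_j|\ge\frac\beta2-\mathbb E|\Delta_j| .$$
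Sum over $j$ and use (2). The expectation of $1_G$ times the number of successful blocks is then at least $\beta k/4$. This contradicts the definition of $G$. □

We can now state the main results.

**Theorem 1** *For every $K$ and $\varepsilon>0$ there is a constant $t$ such that, for instances with at most $t$ known entries per position, it is NP-hard to distinguish the following cases.*

* *There is a perfect phylogeny which is a path.*
* *In every phylogeny, at most $\varepsilon l$ positions mutate at most $K$ times.*

**Proof:** Assume $\varepsilon<1$. Take $\delta=\varepsilon/14$, a constant $k\ge4/\beta^2$ with $\beta k/8>K$, and $t_0=\lceil(2/\kappa)\ln(2k/\delta)\rceil$.

We thin out the positions of $F_k$. A position is now described by $(\tau,\lambda)$ and $t_0$ further independent random words, again with one position for every outcome of the underlying uniform choices. For each $j$ and each $z\in A(\theta_j,r_j)\cup B(\theta_j,r_j)$, overwrite the beginning of each of the $t_0$ words by $w_jz$. Keep the entries of the resulting words, replace all other entries by $N$, and delete the positions in which no $\theta_j$ is a pivot.

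At most $t=4kt_0$ known entries remain in each position. The instance has polynomial size, since $k$ and $t_0$ are constants. In the Yes case, the path from Lemma 4 still gives a perfect phylogeny.

In the No case, take any phylogeny and the order given by Lemma 1(b). The words kept for $w_jz$ are $t_0$ independent samples from $\Pr_{w_jz}$. Except with probability $2k(1-\kappa/2)^{t_0}\le\delta$, the interval of every successful block therefore retains both a 0 and a 1. By Lemma 6, all but a $7\delta$ fraction of the outcomes give at least $\beta k/4$ alternations, and hence at least $\beta k/8>K$ mutations. At least half of the outcomes give undeleted positions, so there are at most $14\delta l=\varepsilon l$ exceptions. □

Each position can be viewed as an unrooted source tree with one internal edge, separating its 0-entries from its 1-entries. A supertree displays it exactly when the position needs only one mutation. This gives the statement about supertrees in the introduction.

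**Theorem 2** *On perfect instances, PMV has no polynomial-time approximation with constant ratio unless P = NP. For every $\varepsilon>0$, it has none with ratio $(\log n)^{1/3-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

**Proof:** Use $F_k$ with $\delta=1/24$, so that $\beta$ is an absolute constant. In the Yes case, $\mathrm{opt}(F_k)=l$. In the No case, Lemmas 1 and 6 show that in every phylogeny at least half of the positions mutate at least $\beta k/8$ times. Thus $\mathrm{opt}(F_k)\ge\beta kl/16$. An algorithm with ratio below $\beta k/16$ on perfect instances distinguishes the two cases.

For constant $k$, the reduction is polynomial by (1). For $k=\lceil(\log|E|)^a\rceil$, it is quasi-polynomial and $\log n=O(k^{3+1/a})$. If $a$ is a sufficiently large constant, then $\beta k/16>(\log n)^{1/3-\varepsilon}$ on all large instances. □

## 4 The hardness of PMV for general instances

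If a few extra mutations are allowed, a much simpler reduction gives a much larger gap. Graph colouring was used for a similar purpose by Jansson, Lemence & Lingas (2012), who minimize the number of nodes of a supertree.

**Theorem 3** *For every $0<\varepsilon<1$, it is NP-hard to distinguish $\mathrm{opt}(F)\le l+l^\varepsilon$ from $\mathrm{opt}(F)>2n^{1-\varepsilon}l$, even if $l\le n^\varepsilon$ and $F$ contains the all-zero vector. In particular, approximating PMV with ratio $n^{1-\varepsilon}$ is NP-hard.*

**Proof:** Put $a=\lceil3/\varepsilon\rceil$ and $k=\lceil(a+3)/\varepsilon\rceil$. For graphs $\Gamma$ on $\nu$ vertices, it is NP-hard to distinguish $\chi(\Gamma)\le\nu^{1/k}$ from $\chi(\Gamma)\ge\nu^{1-1/k}$ (Zuckerman 2007). We may assume that $\nu$ is large.

For each vertex $v$, let $f_v$ have 1 at position $v$, 0 at the neighbours of $v$, and $N$ elsewhere. Then $f_u$ and $f_v$ are incompatible exactly when $u$ and $v$ are adjacent. Let $F$ consist of the all-zero vector and all concatenations $f_{v_1}\cdots f_{v_k}$, each followed by $\nu^a$ ones. Thus $n=\nu^k+1$ and $l=k\nu+\nu^a\le n^\varepsilon$.

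Let $\chi_i$ be the least number of sets of pairwise compatible vectors needed to cover all concatenations of $i$ vectors $f_v$. We use the standard product bounds (Linial & Vazirani 1989)
$$\chi_f(\Gamma)^k\le\chi_k\le\chi(\Gamma)^k,$$
where $\chi_f$ is the fractional chromatic number. The upper bound comes from colouring each factor. For the lower bound, project each set of a cover onto the first factor. The projections are independent sets covering each vertex at least $\chi_{i-1}$ times, so $\chi_i\ge\chi_f(\Gamma)\chi_{i-1}$.

In the first case, at most $\nu$ resolved vectors suffice for all the concatenations. Join them, and the all-zero vector, to a centre labelled $0^{k\nu}1^{\nu^a}$. This star has at most $k\nu^2+\nu^a\le l+l^\varepsilon$ mutations.

In the second case, every phylogeny has at least $\chi_k$ distinct labels, and so at least $\chi_k-1$ mutations. Since $\chi_f(\Gamma)\ge\chi(\Gamma)/(1+\ln\nu)$ (Lovász 1975), we obtain
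$$\mathrm{opt}(F)\ge\nu^{k-2}>8\nu^{k-3}\ge2n^{1-\varepsilon}l .$$
□

## 5 Approximation of PMV

The first part of the next theorem shows that the exponent in Theorem 3 is optimal. The second part shows that Theorem 3, with its restriction $l\le n^\varepsilon$, does not extend to perfect instances unless P = NP.

**Theorem 4** *PMV can be approximated in polynomial time with ratio $n/2$. On perfect instances, it can also be approximated in polynomial time with ratio $(l+1)/2$.*

**Proof:** For the first claim, use a star whose centre has the majority known value in each position, and resolve every $N$ to that value. Each position mutates at most $n/2$ times.

For the second claim, use the following algorithm.

```
Algorithm  Peeling
1     U := F
2     while some position is active in U do
2.1       find a position c active in U and a bit b such that the
          vectors of U with entry b at c are pairwise compatible
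2.2       output these vectors and delete them from U
      endwhile
3     output the vectors of U
End  Peeling
```

To see that line 2.1 always succeeds, fix a perfect phylogeny. Deleting the edge on which $c$ mutates leaves two subtrees $T(c,0)$ and $T(c,1)$. Among the positions active in $U$, choose $(c,b)$ so that $T(c,b)$ is smallest. Suppose that two vectors of $U$ with entry $b$ at $c$ have different known entries at $c'$. Then $c'$ is active in $U$ and mutates inside $T(c,b)$. One of its two subtrees is smaller than $T(c,b)$, a contradiction.

Order the vectors as they are output. The group output in round $i$ adds at most one alternation to each position that is still active at the start of that round, and none to the other positions. Each round makes a position inactive, so at most $l-i+1$ positions are active then. Lemma 1(a) gives a phylogeny with at most $l(l+1)/2$ mutations. □

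## 6 Concluding remarks and open problems

With an unrestricted number of missing values, the best polynomial-time ratio for PMV is nearly linear in $n$ unless P = NP. Under the same assumption, even a promised perfect phylogeny does not allow one to achieve a constant ratio, or to explain a constant fraction of the positions by a bounded number of mutations each. The following questions remain.

1. On perfect instances, the best ratio lies between $(\log n)^{1/3-\varepsilon}$ and $\min(n,l+1)/2$, under the assumption of Theorem 2. Is a polylogarithmic ratio achievable?

2. How does the best ratio depend on $p$ when every vector has at most $p$ missing values and $p$ is a constant? Our reductions do not address this case.

3. With at most $t$ known entries per position, the star of Theorem 4 has ratio $t/2$. Is a ratio linear in $t$ necessary on perfect instances?
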